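# Subset Selection in Linear Regression under Feedback: When Growing Fisher Information Is Enough

Claude

*Autonomous unpublished manuscript*

**Running headline:** Consistency under Feedback

## Abstract

Suppose that the covariates of a linear regression may depend on earlier responses. Does unbounded growth of the Fisher information make it possible, at almost every coefficient vector, to estimate the coefficients and to decide whether a covariate belongs in the model? We answer this for all log-concave error densities, and for all densities that have finite Fisher information and are positive exactly on an interval. The answer is yes if and only if the density is *strongly* log-concave. For every other such density, including the Laplace, logistic, uniform and Student densities, there is a design whose information diverges along every sample path, but under which no estimator and no selection criterion is consistent. Its covariates may grow arbitrarily slowly. For bounded covariates, the same failure occurs for some densities arbitrarily close to the normal, whereas a mild regularity condition restores consistent estimation.

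**Keywords:** ancillary statistics, consistency, Fisher information, log-concavity, stochastic regression, subset selection.

## 1 Introduction

Let responses be generated by

$$y_t=z_t\beta+\varepsilon_t,\qquad t=1,2,\ldots,\tag{1}$$

where $\beta\in\mathbb R^q$ is unknown and the errors are independent with a known density $f$. A *design* specifies each row vector $z_t$ as a Borel function of $y_1,\ldots,y_{t-1}$. This covers fixed designs, autoregressions, feedback control and sequential experiments. The *true model* is the set of indices $j$ with $\beta_j\ne0$. Put

$$J_n=\sum_{t\le n}z_t^{\mathrm T}z_t,\qquad \lambda_n=\lambda_{\min}(J_n).$$

If $f$ has finite Fisher information $\mathcal I$, the conditional Fisher information accumulated by time $n$ is $\mathcal IJ_n$. We call a design *informative* if $\lambda_n\to\infty$ almost surely for every $\beta$.

Predictive least squares (PLS; Rissanen, 1986; Wei, 1992) and sequentially normalized least squares (SNLS; Rissanen *et al.*, 2010) are selection criteria built for such sequential data. Määttä *et al.* (2016) proved that, on regular fixed designs, SNLS remains consistent without normal errors. They treated both a growing sample and a vanishing noise level, and read the two results as instances of one principle: the true model should be found as the Fisher information tends to infinity. We ask for which error laws this principle can be met, by any method, when nothing else is assumed of the design.

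For fixed designs and centred errors of finite variance, $\lambda_n\to\infty$ makes least squares strongly consistent (Lai *et al.*, 1979). Under feedback, Lai & Wei (1982) needed the further condition $\log\lambda_{\max}(J_n)=o(\lambda_n)$, and showed that least squares can fail without it. For normal errors the extra condition is unnecessary outside a Lebesgue null set of coefficient vectors (Sternby, 1977; Rootzén & Sternby, 1984). This fact underlies the analysis of adaptive controllers by Kumar (1990). Hu (1996, 1997) carried the Bayesian argument behind it to non-normal errors under further hypotheses, such as a discrete prior or a strongly unimodal density.

The published negative results that we know of concern either least squares (Lai & Wei, 1982; Nassiri-Toussi & Ren, 1994) or worst-case risk (Khamaru *et al.*, 2021). They leave open the possibility that a procedure using the correct likelihood always succeeds at almost every $\beta$.

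We prove three things.

(i) In the class of densities described in the abstract, the principle holds if and only if $f$ is strongly log-concave. Otherwise there is an informative design under which the whole infinite data sequence says almost nothing about $\beta_2,\ldots,\beta_q$, and every estimator is inconsistent at almost every $\beta$ (Sections 3 and 4). In particular, log-concavity alone is not enough.

(ii) This failure can occur with bounded covariates, for an error density that has finite Fisher information and is arbitrarily close to the normal (Section 5.1).

(iii) With bounded covariates and a Dini-type condition on $f$, an explicit estimator is consistent almost everywhere on every informative design (Section 5.2).

All lemmas are proved in the Appendix.

## 2 Consistency as the Information Grows

Let $\psi=-f'/f$ and $\mathcal I=E\psi(\varepsilon_1)^2$, with $\mathcal I=\infty$ if $f$ has no absolutely continuous version. We work with the absolutely continuous or log-concave version of $f$ when there is one. The density is *strongly log-concave* if $\log f(x)+\kappa x^2/2$ is concave for some $\kappa>0$. We write $\phi$ for the standard normal density, $\mathcal F_n=\sigma(y_1,\ldots,y_n)$, and $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

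The principle has an estimation form and a selection form. Both are properties of $f$, and the procedures in them may depend on $f$ and on the design.

**(E)** For every $q$ and every informative design, some estimator converges to $\beta$ almost surely for Lebesgue-almost every $\beta\in\mathbb R^q$.

**(S)** For every $q\ge2$ and every informative design, some rule for choosing between $\{1,\ldots,q-1\}$ and $\{1,\ldots,q\}$ is eventually correct almost surely, for Lebesgue-almost every coefficient vector of each of the two models.

### 2.1 Strong Log-Concavity and Bayesian Model Selection

The positive half of the characterization is short. It follows the Bayesian argument of Sternby (1977) and Hu (1996), and we claim no novelty for the method.

**Proposition 1.** *If $f$ is strongly log-concave, then* (E) *and* (S) *hold.*

*Proof.* Give $\beta$ the standard normal prior. For any design, the likelihood is $\prod_{t\le n}f(y_t-z_t\beta)$. The posterior density is therefore a log-concave function times a normal density with covariance $(I_q+\kappa J_n)^{-1}$. Such a product has covariance no larger than that of its normal factor (Brascamp & Lieb, 1976), so the posterior covariance tends to zero. By martingale convergence, $\beta$ is $\mathcal F_\infty$-measurable and $E(\beta\mid\mathcal F_n)\to\beta$ almost surely. Fubini's theorem gives (E).

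The marginal posterior density $\pi_n$ of $\beta_q$ is log-concave (Prékopa, 1973), and it concentrates at $\beta_q\neq0$. For large $n$ it is at least $\min\{\pi_n(0),1\}$ on the interval between $0$ and $\beta_q/2$. The posterior mass of this interval tends to zero, so $\pi_n(0)\to0$.

Now $\pi_n(0)/\phi(0)$ is the Bayes factor of the smaller model against the larger, both with standard normal priors. It tends to zero almost surely under the larger model. Hence the two marginal laws of the response sequence are mutually singular, and the factor tends to infinity almost surely under the smaller model. Comparing it with one gives (S). □

### 2.2 Concealing Designs

For $q\ge2$, split $\beta$ into $u=\beta_1$ and $w=(\beta_2,\ldots,\beta_q)^{\mathrm T}$. Let $Q_w$ be the law of the entire sequence $(y_t)_{t\ge1}$ when $w$ is fixed and $u$ is standard normal. For $0<\eta<1$, we call a design *$\eta$-concealing* if

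(a) $\lambda_n\to\infty$ for every response sequence;

(b) $\|Q_w-Q_0\|\le\eta$ whenever $|w|\le1/\eta$;

(c) $w\mapsto Q_w$ is continuous in total variation.

**Proposition 2.** *Consider an $\eta$-concealing design.*

*(i) For $j\ge2$ and any sequence of estimators of $\beta_j$, the set of $\beta$ at which it is consistent, even in probability, has Lebesgue measure zero.*

*(ii) Suppose that a selection rule $\hat\gamma_n$ chooses $\{1\}$ with probability tending to one, for $w=0$ and almost every $u$. Then $\liminf_nQ_w(\hat\gamma_n=\{1\})\ge1-\eta$ whenever $|w|\le1/\eta$.*

*Proof.* By (c), all $Q_w$ are absolutely continuous with respect to $\mu=\sum_i2^{-i}Q_{w^{(i)}}$, where $(w^{(i)})$ is a dense sequence.

Suppose that $T_n$ is consistent for $\beta_j$ on a set of positive measure. Under the standard normal prior restricted to that set, a subsequence of $T_n$ converges to $\beta_j$ almost surely. Its upper limit $T$ is a function of the responses, and $Q_w(T=\beta_j)>0$ for a set of $w$ of positive measure. This is impossible, because $\mu(T=b)>0$ for only countably many $b$. This proves (i).

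In (ii), $Q_0(\hat\gamma_n=\{1\})\to1$ by dominated convergence, and (b) applies. □

Part (ii) applies to SNLS, PLS, BIC, Bayes factors and any other criterion. A rule that does not overfit must, with high probability, discard covariates whose coefficients are as large as $1/\eta$.

## 3 Designs Driven by Residuals

The construction rests on an observation of Fisher (1934), developed by Efron & Hinkley (1978). The residuals of a location sample are ancillary, but they determine how precise that particular sample is.

For example, take Laplace errors and $q=2$, and observe the row $s_k(1,a_k)$ twice. If the two responses lie far apart, the likelihood of their common mean is flat between them, and a unit change in that mean is nearly invisible. A design can wait for such a pair and then increase $a_k$ by $1/s_k$. Each such step adds a fixed amount of nominal information about $\beta_2$, but almost no real information. We now make this general.

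A *block* is a unit vector $c\in\mathbb R^N$ with non-zero entries. For a vector $\varepsilon$ of $N$ errors, put $\xi=c^{\mathrm T}\varepsilon$ and $A=\varepsilon-\xi c$. Given the residual $A$, the variable $\xi$ has density

$$h(x\mid A)\propto\prod_{i=1}^Nf(A_i+c_ix).\tag{2}$$

For a density $h$, define

$$D(h,r)=\sup_{|x|\le r}\ \frac12\int|h(v+x)-h(v)|\,dv.$$

As a function of $r$, this is non-decreasing, subadditive and at most one, and it tends to zero as $r\to0$. We call a residual *$\delta$-flat* if (2) can be normalized and $D\{h(\cdot\mid A),1/\delta\}\le\delta$.

Fix $\eta\in(0,1)$ and put $\delta_j=\eta2^{-j-2}$. Suppose that for each $j\ge1$ there is a block $c^{(j)}$ whose residual is $\delta_j$-flat with probability at least $p_j>0$. Choose $K_j$ with $(1-p_j)^{K_j}\le\delta_j$. Let *stage $j$* consist of $K_j$ copies of $c^{(j)}$, and number all the blocks consecutively by $k=1,2,\ldots$.

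Divide the error sequence into consecutive segments of the corresponding lengths. This gives $\xi_k$, $A_k$ and $D_k(r)=D\{h(\cdot\mid A_k),r\}$. Put $D_0(r)=D(\phi,r)$. By dominated convergence, we can choose constants $1=s_0,s_1,s_2,\ldots$ such that

$$s_{k+1}\ge2s_k,\qquad E\,D_k\!\left(\frac{2s_k}{\eta s_{k+1}}\right)\le\eta2^{-k-2}\qquad(k\ge0).\tag{3}$$

**Proposition 3.** *In this situation, for every $q\ge2$ there is an $\eta$-concealing design whose rows in block $k$ are $s_kc_i(1,a_k)$. Here the $c_i$ are the entries of that block, and $a_k\in\mathbb R^{q-1}$ is a row vector with $|a_k|\le1$.*

*Proof.* Let $e_1,e_2,\ldots$ run cyclically through the coordinate row vectors of $\mathbb R^{q-1}$, and set $a_1=0$. After observing the response vector $y^{(k)}$ of block $k$, compute

$$m_k=c^{\mathrm T}y^{(k)}\qquad\text{and the residual}\qquad y^{(k)}-m_kc .$$

Let $k_j$ be the first block of stage $j$ whose residual is $\delta_j$-flat, or the last block of the stage if there is none. Put

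$$a_{k+1}=\begin{cases}a_k+e_j/s_k&\text{if }k=k_j\text{ for some }j,\\ a_k&\text{otherwise.}\end{cases}$$

This defines a design. By (3), $|a_k|\le1$, the limit $a_\infty$ exists, $|a_\infty|\le2/s_1$, and

$$s_k|a_\infty-a_k|\le\mathbf 1\{k\in\{k_1,k_2,\ldots\}\}+2s_k/s_{k+1}.\tag{4}$$

We first prove (a). For a vector $v$ with first coordinate $v_0$ and remaining coordinates $v'$,

$$\lim_nv^{\mathrm T}J_nv=\sum_ks_k^2(v_0+a_kv')^2.$$

The terms with indices $k_j$ and $k_j+1$ add up to at least $(e_jv')^2/2$, so the series diverges if $v'\ne0$. It also diverges if $v'=0$ and $v_0\ne0$. Thus the continuous functions $v^{\mathrm T}J_nv$ increase to infinity at each point of the unit sphere. By compactness they do so uniformly, which is (a).

Next, $y^{(k)}$ is the $k$th error segment plus $s_k(u+a_kw)c$. Its residual is therefore $A_k$, whatever $\beta$ may be. So the sequence $\mathbf A=(A_k)$ has a law free of $\beta$, and it determines all the $a_k$. The data are equivalent to $\mathbf A$ together with

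$$m_k=s_k(u+a_\infty w)+\{\xi_k-s_k(a_\infty-a_k)w\},\qquad k\ge1.\tag{5}$$

Given $\mathbf A$, the variables $u,\xi_1,\xi_2,\ldots$ are independent, with densities $\phi,h(\cdot\mid A_1),h(\cdot\mid A_2),\ldots$. By (5), $w$ acts on the data only by translating these variables. Total variation distance is subadditive over countable products, so

$$\|Q_w-Q_{w'}\|\le E\,\Omega(|w-w'|),\qquad 
\Omega(r)=D_0(r|a_\infty|)+\sum_{k\ge1}D_k(rs_k|a_\infty-a_k|).\tag{6}$$

The residuals are independent and $1/\eta\le1/\delta_j$. Hence $E\,D_{k_j}(1/\eta)\le\delta_j+(1-p_j)^{K_j}\le2\delta_j$. By (3), (4) and the subadditivity of $D$,

$$E\,\Omega(1/\eta)\le\sum_{j\ge1}2\delta_j+\sum_{k\ge0}\eta2^{-k-2}=\eta .$$

This proves (b). Each term of $\Omega(r)$ decreases to zero as $r\downarrow0$, so dominated convergence in (6) gives (c). □

## 4 Consistency with Unbounded Covariates

In this section we assume that

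$$f\text{ is log-concave,}\qquad\text{or}\qquad \mathcal I<\infty\text{ and }\{f>0\}\text{ is an interval}.\tag{7}$$

The interval may be the whole line, and no moments are required. The following lemma shows that any failure of strong log-concavity, however local, produces flat residuals.

**Lemma 1.** *Assume* (7)*, and suppose that $f$ is not strongly log-concave. Then, for every $\delta>0$, some block has a $\delta$-flat residual with positive probability.*

**Theorem 1.** *Assume* (7)*, and suppose that $f$ is not strongly log-concave. Let $q\ge2$ and $0<\eta<1$, and let $\alpha_t$ be positive numbers tending to infinity. Then there is an $\eta$-concealing design with $|z_t|\le\alpha_t$ for all $t$.*

*Proof.* Lemma 1 supplies the blocks needed in Proposition 3. The rows of block $k$ have norm at most $\sqrt2s_k$. Before each block, insert enough zero rows that $\alpha_t\ge\sqrt2s_k$ throughout the block. The inserted responses are independent errors. They change neither the accumulated information nor the distances $\|Q_w-Q_{w'}\|$. □

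The characterization follows.

**Theorem 2.** *Under assumption* (7)*, each of* (E) *and* (S) *holds if and only if $f$ is strongly log-concave.*

*Proof.* Sufficiency is Proposition 1. For necessity, apply Theorem 1 with $q=2$ and then Proposition 2. □

Thus the principle holds for normal and truncated normal errors. It fails for Laplace, logistic, uniform, exponential and Student errors, at every noise level. Tail weight does not decide the matter: it holds for $f\propto\exp(-x^2-x^4)$ and fails for $f\propto\exp(-x^4)$.

## 5 Consistency with Bounded Covariates

Määttä *et al.* (2016) assume bounded covariates in their large-sample theory. By Theorem 1, no weaker bound on the growth of $|z_t|$ can change the answer. We now show that a constant bound does change it, although finite Fisher information is still not sufficient.

### 5.1 A Nearly Normal Counterexample

The rows in Proposition 3 are small if the block has many equal entries. We therefore need long blocks whose probability of a flat residual does not vanish with their length.

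**Lemma 2.** *Let $f_0$ be a density for which $\log f_0(x)+x^2/2$ is a finite trigonometric sum, and let $\alpha,\delta>0$. There are $\theta,p>0$ such that the following holds for all large $N$. If the error density is proportional to*

$$f_0(x)\exp\{\alpha\cos(\omega x)/\omega\},\qquad\omega=\theta\sqrt N,$$

*then the block $N^{-1/2}(1,\ldots,1)^{\mathrm T}$ has a $\delta$-flat residual with probability at least $p$.*

**Theorem 3.** *For $0<\eta\le1/10$ there is a symmetric, continuously differentiable density with*

$$e^{-2\eta}\le f/\phi\le e^{2\eta},\qquad \sup_x|\psi(x)-x|\le\eta,\tag{8}$$

*which admits, for every $q\ge2$, an $\eta$-concealing design with $|z_t|\le1$.*

*Proof.* We take

$$f(x)\propto\exp\Big\{-\frac{x^2}2+\sum_{j\ge1}\eta2^{-j}\,\frac{\cos(\omega_jx)}{\omega_j}\Big\},\qquad1\le\omega_1<\omega_2<\cdots,$$

and write $f_j$ for the density obtained by keeping the first $j$ terms of the series. Whatever the frequencies, $f$ satisfies (8), and hence $\mathcal I\le4$.

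For any block, $D(h,r)\le(r/2)\int|h'|$ gives

$$E\,D\{h(\cdot\mid A),r\}\le\frac r2\,E\Big|\sum_ic_i\psi(\varepsilon_i)\Big|\le\frac{r\sqrt{\mathcal I}}2\le r.$$

Also $D_0(r)\le r$. So $s_{k+1}=2^{k+3}\eta^{-2}s_k$ satisfies (3), however the frequencies and blocks are chosen.

Suppose that $f_{j-1}$ and the first $j-1$ stages have been fixed. Apply Lemma 2 to $f_{j-1}$ with $\alpha=\eta2^{-j}$ and $\delta=\delta_j/2$, and call the resulting constants $\theta_j$ and $2p_j$. Choose $K_j$ from $p_j$ as in Section 3. The scales $s_k$ of stage $j$ are now known, while its block length $N_j$ is still free.

Put $\omega_j=\theta_j\sqrt{N_j}$. Take $N_j$ so large that Lemma 2 applies, the frequencies increase, $N_j\ge2s_k^2$ throughout stage $j$, and $N_{j-1}/\omega_j$ is as small as required below.

We have $|\log(f/f_j)|\le1/\omega_{j+1}$. Passing from $f_j$ to $f$ therefore changes the joint density of $N_j$ errors, and each conditional density (2), by a factor between $\exp(\pm2N_j/\omega_{j+1})$. If $N_j/\omega_{j+1}$ is small enough in terms of $\delta_j$, the block of stage $j$ has a $\delta_j$-flat residual with probability at least $p_j$ under $f$.

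Proposition 3 now applies, and its rows have norm at most $\sqrt2s_kN_j^{-1/2}\le1$. □

### 5.2 A Consistent Estimator

For the rest of this section, assume that $E\varepsilon_1=0$ and $E\varepsilon_1^4<\infty$. For $K\ge1$, define

$$v(K)=\inf\big\{Eg(\varepsilon_1)^2:\ g\in C^2,\ Eg(\varepsilon_1)=0,\ Eg'(\varepsilon_1)=1,\ |g'|\le K,\ |g''|\le K\big\}.$$

The function $g(x)=x$ is always admissible. If $\mathcal I<\infty$, integration by parts gives $E(g\psi)(\varepsilon_1)=1$ for admissible $g$, so

$$E\{g(\varepsilon_1)-\psi(\varepsilon_1)/\mathcal I\}^2=Eg(\varepsilon_1)^2-1/\mathcal I.\tag{9}$$

Our regularity condition, with $1/\infty=0$, is

$$\sum_{j\ge1}\{v(2^j)-1/\mathcal I\}<\infty.\tag{10}$$

It holds in each of the following cases.

- If $\psi$ has two bounded continuous derivatives, then $v(K)=1/\mathcal I$ for large $K$. This covers logistic errors, and Student errors with more than four degrees of freedom.
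- For Laplace errors, smoothing $\psi$ over a window of width of order $K^{-1/2}$ gives $v(K)-1/\mathcal I=O(K^{-1/2})$.
- If $f$ has a jump, as the uniform density does, a centred and rescaled bump of that width placed at the jump gives $v(K)=O(K^{-1/2})$.

The estimator applies a one-step correction, as in Bickel (1975), to preliminary predictions. These come from the multi-level partition of He *et al.* (2021), which descends from Auer (2002). Assign levels $\ell_t$ recursively by

$$U_{\ell,t}=I_q+\sum_{s\le t,\ \ell_s=\ell}z_s^{\mathrm T}z_s,\qquad 
\ell_t=\min\{\ell\ge1:\ z_tU_{\ell,t-1}^{-1}z_t^{\mathrm T}>2^{-\ell}\ \text{ or }\ t\le2^\ell\}.$$

Predict $y_t$ from the level below its own:

$$\bar y_t=z_tU_{\ell_t-1,t-1}^{-1}\sum_{s<t,\ \ell_s=\ell_t-1}z_s^{\mathrm T}y_s .$$

Let $g_\ell$ be admissible for $K=2^{\ell/4}$, with $Eg_\ell(\varepsilon_1)^2\le v(2^{\ell/4})+2^{-\ell}$. With $V_n=I_q+J_n$, put

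$$\tilde\beta_n=V_n^{-1}\sum_{t\le n}z_t^{\mathrm T}\{\bar y_t+g_{\ell_t}(y_t-\bar y_t)\}.$$

**Theorem 4.** *Assume* (10)*. For every informative design whose covariates are bounded by a constant, $\tilde\beta_n\to\beta$ almost surely for almost every $\beta$. If $\mathcal I=\infty$, this holds for every $\beta$.*

For the proof, let $\beta$ be standard normal if $\mathcal I<\infty$, and an arbitrary fixed vector otherwise. Write

$$\mathcal G_t=\sigma(\beta,\mathcal F_t),\qquad d_t=z_tV_t^{-1}z_t^{\mathrm T},\qquad \Delta_t=\bar y_t-z_t\beta,$$

and let $C$ denote constants that do not depend on time or level. We call a vector process $R_t$ *controlled* if $E(R_\tau^{\mathrm T}V_\tau^{-1}R_\tau)\le C$ for all bounded stopping times $\tau$ of $(\mathcal F_t)$. Two lemmas are needed.

**Lemma 3.** *At most $C\ell2^\ell$ indices have level $\ell$, and $\sum_{t:\ell_t\le L}d_t\le CL$. There are random variables $W_\ell$ with $EW_\ell^2\le C\ell^2$ such that $d_t\le C2^{-\ell}$ and $\Delta_t^2\le C2^{-\ell}W_\ell$ whenever $\ell_t=\ell$.*

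**Lemma 4.** *Let $R_0$ be square integrable and $\mathcal G_0$-measurable, and let $\rho_t$ be square integrable and $\mathcal G_t$-measurable. If*

$$E\sum_t\big[\{E(\rho_t\mid\mathcal G_{t-1})\}^2+d_t\rho_t^2\big]<\infty,$$

*then $R_0+\sum_{s\le t}z_s^{\mathrm T}\rho_s$ is controlled.*

*Proof of Theorem 4.* We have $V_n(\tilde\beta_n-\beta)=G_n+R_n$, where

$$G_n=\sum_{t\le n}z_t^{\mathrm T}g_{\ell_t}(\varepsilon_t),\qquad R_n=-\beta+\sum_{t\le n}z_t^{\mathrm T}\rho_t,\qquad 
\rho_t=g_{\ell_t}(\varepsilon_t-\Delta_t)-g_{\ell_t}(\varepsilon_t)+\Delta_t .$$

At level $\ell$, Taylor's theorem gives $|E(\rho_t\mid\mathcal G_{t-1})|\le2^{\ell/4}\Delta_t^2$ and $|\rho_t|\le2^{1+\ell/4}|\Delta_t|$. By Lemma 3, the expectation in Lemma 4 is at most $C\sum_\ell\ell^32^{-\ell/2}$. Hence $R$ is controlled.

By (10), the numbers $b_\ell=v(2^{\ell/4})-1/\mathcal I+2^{-\ell}$ are decreasing and summable. Summation by parts and Lemma 3 give

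$$\sum_td_tb_{\ell_t}\le C\sum_LL(b_L-b_{L+1})\le C\sum_Lb_L<\infty.\tag{11}$$

If $\mathcal I=\infty$, then $Eg_\ell(\varepsilon_1)^2\le b_\ell$, so $G$ is controlled by (11) and Lemma 4.

Suppose that $\mathcal I<\infty$, and put $S_n=-\beta+\sum_{t\le n}z_t^{\mathrm T}\psi(\varepsilon_t)$. By (9), (11) and Lemma 4, $G-S/\mathcal I$ is controlled.

With the data fixed and $\varepsilon_t=y_t-z_t\beta$, the vector $S_n$ is the gradient in $\beta$ of the log posterior density. We may integrate by parts in $\beta$, because $f$ is bounded and absolutely continuous, $f'$ is integrable, $G_n$ is Lipschitz in $\beta$, and the prior is normal. This gives

$$E(S_n^{\mathrm T}V_n^{-1}G_n\mid\mathcal F_n)=E\{\operatorname{tr}V_n^{-1}(J_n+M_n)\mid\mathcal F_n\},\qquad 
M_n=\sum_{t\le n}\{g_{\ell_t}'(\varepsilon_t)-1\}z_t^{\mathrm T}z_t .\tag{12}$$

Let $H_t$ be the squared Frobenius norm of $V_t^{-1/2}M_tV_t^{-1/2}$. The matrix $V_t^{-1/2}V_{t-1}^{1/2}$ is a contraction. Expanding the square therefore shows that $H_t-H_{t-1}$ is at most a martingale difference plus $d_t^2\{g'_{\ell_t}(\varepsilon_t)-1\}^2$. By Lemma 3, $EH_\tau\le C\sum_\ell\ell2^{-\ell/2}$.

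Identity (12) also holds at bounded stopping times $\tau$ of $(\mathcal F_t)$, so

$$E(S_\tau^{\mathrm T}V_\tau^{-1}G_\tau)\le q+(qEH_\tau)^{1/2}\le C.$$

Write $G=S/\mathcal I+(G-S/\mathcal I)$ and use the Cauchy–Schwarz inequality. The finite number $x=E(G_\tau^{\mathrm T}V_\tau^{-1}G_\tau)$ then satisfies $x\le C+C\sqrt x$. So $G$ is controlled in this case too.

Finally, put $X_n=E\{(\tilde\beta_n-\beta)^{\mathrm T}V_n(\tilde\beta_n-\beta)\mid\mathcal F_n\}$. We have shown that $EX_\tau\le C$. Stopping when $X_n$ first exceeds $x$ gives $\mathrm{pr}(\sup_nX_n>x)\le C/x$. Hence

$$E(|\tilde\beta_n-\beta|^2\mid\mathcal F_n)\le X_n/(1+\lambda_n)\to0\quad\text{a.s.}$$

For fixed $\beta$, this is the claim. For random $\beta$, it shows that both the posterior covariance and $\tilde\beta_n-E(\beta\mid\mathcal F_n)$ tend to zero, and we conclude as in Proposition 1. □

## 6 Discussion

Fisher information is an average over samples. Strong log-concavity guarantees that every sample delivers a fixed fraction of its nominal precision. Without it, some samples deliver almost none, their residuals reveal this, and a design can concentrate its exploration on exactly those samples. Theorem 2 shows that, under (7), this is the only obstruction to (E) and (S).

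For criteria such as SNLS, growing information is therefore not by itself a guarantee of consistency under general errors. Some restriction on the feedback is needed, and neither a different penalty nor the true likelihood can replace it. Our designs are deliberately adversarial, and we do not claim that common controllers behave like them.

Three questions remain open here. Theorem 2 does not cover densities outside (7), such as those with gaps in their support. Property (S) concerns models that differ by one covariate, and Proposition 1 makes no claim about other comparisons. For bounded covariates, Theorems 3 and 4 do not locate the exact regularity at which consistent estimation becomes possible.

## Appendix: Proofs of Lemmas

### Proof of Lemma 1

Under (7), $f$ is bounded. Put $g=\log f$. We shall prove the following claim.

*For all $\theta,\zeta>0$ there are finitely many pairs $(x_i,c_i)$, with $f(x_i)>0$, $c_i\ne0$ and $\sum_ic_i^2\ge1$, such that*

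$$\int\theta f(\theta u)\,|L(u)-1|\,du<\zeta,\qquad L(u)=\prod_i\frac{f(x_i+c_iu)}{f(x_i)}.\tag{13}$$

**The claim implies the lemma.** Choose $\theta$ and $\zeta$ with $D(f,\theta/\delta)+2\zeta<\delta$ and $\zeta<1$. Adjoin the pair $(x_0,c_0)=(0,\theta)$, and put $F_x(u)=\prod_{i\ge0}f(x_i+c_iu)$. By (13), the density $h_x$ proportional to $F_x$ is within $\zeta$ of $\theta f(\theta\,\cdot)$ in total variation. Hence $D(h_x,1/\delta)<\delta$.

Since $f$ is bounded and translation is continuous in $L^1$, the map $x\mapsto F_x$ is continuous into $L^1$. So the set $B$ of vectors $x$ with $\int F_x>0$ and $D(h_x,1/\delta)<\delta$ is open and non-empty. It is also invariant under translation along $c$. Integrating first along $c$ shows that the error vector lies in $B$ with positive probability.

For the block $c/|c|$ and the error vector $x$, the density (2) is a translate of $h_x$ stretched by the factor $|c|\ge1$. Stretching does not increase $D$, so every $x\in B$ has a $\delta$-flat residual.

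**The claim for log-concave $f$.** Let $e>0$. The concave function $g$ has a second-order Taylor expansion at almost every point of its domain. If its second derivative were at most $-e$ at almost all such points, $f$ would be strongly log-concave. So there is such a point $x$ with $-e<g''(x)\le0$.

Take $N$ copies of each of the pairs $(x,\pm N^{-1/2})$. By concavity $L\le1$, and $L(u)\to\exp\{g''(x)u^2\}$ as $N\to\infty$. Dominated convergence gives (13) for small $e$ and large $N$.

**The claim when $f$ is not log-concave.** Now $\mathcal I<\infty$, so $s=\sqrt f$ is bounded and uniformly continuous, and $s',f'\in L^2$. The function $g$ is continuous but not concave on the interval $\{f>0\}$. Hence there is a smooth probability density $\nu_1$, compactly supported in that interval, with

$$a=\int g\,\nu_1''>0.$$

Let $\nu_0=f^2/\int f^2$, and note that $\nu_1\le C\nu_0$. For $X$ with density $\nu_i$, define

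$$Z_i(u)=\frac{s(X+u)s(X-u)}{f(X)},\qquad M_i(u)=EZ_i(u)^2,\qquad i=0,1.$$

*Step 1: moments.* With $s_\pm=s(\cdot\pm u)$,

$$s_+s_--s^2=s(s_++s_--2s)+(s_+-s)(s_--s).$$

Both terms have $L^2$ norm $o(|u|)$ as $u\to0$. Therefore

$$E\{Z_i(u)-1\}^2=o(u^2),\qquad i=0,1.\tag{14}$$

Because $\{f>0\}$ is an interval,

$$M_0(u)=\frac{\int f(x+u)f(x-u)\,dx}{\int f^2}=1-\frac{\int\{f(x+2u)-f(x)\}^2dx}{2\int f^2}.$$

It follows that $M_0(u)=1-bu^2+o(u^2)$ with $b>0$, and that $\sup_{|u|\ge r}M_0(u)<1$ for each $r>0$. Also $M_1\le CM_0\le C$.

As $u\to0$, $Z_1(u)\to1$ uniformly in $X$, and $Z_1^2=1+2\log Z_1+O\{(Z_1-1)^2\}$. By (14),

$$M_1(u)=1+\int\{g(x+u)+g(x-u)-2g(x)\}\nu_1(x)\,dx+o(u^2)=1+au^2+o(u^2).$$

*Step 2: cancelling the curvature without creating another maximum.* Fix $e>0$. The function $u^{-2}\log M_1(u)$ is bounded above by a constant $C_1>0$, and it is at most $a+e$ outside some range $0<r\le|u|\le r'$.

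Choose an integer $k\ge C_1/e$, and positive integers $n_1,\ldots,n_k$ with $n_{j+1}/n_j>(r'/r)^2$. Put $\theta_j=(kn_j)^{-1/2}$. For each $u$, at most one of the numbers $\theta_j|u|$ lies in $[r,r']$. Hence, for a constant $C_2$,

$$\sum_{j=1}^kn_j\log M_1(\theta_ju)\le\min\{(a+2e)u^2,\ C_2\}.$$

Next, for a positive integer $n_0$, put $\theta_0=\{(a+3e)/(bn_0)\}^{1/2}$. There is $r_0>0$, independent of $n_0$, such that $n_0\log M_0(\theta_0u)\le-(a+2e)u^2$ when $\theta_0|u|\le r_0$. For all other $u$, the same quantity is at most $-C_2$, provided that $n_0$ is large. With such an $n_0$, the function

$$\Psi(u)=n_0\log M_0(\theta_0u)+\sum_{j=1}^kn_j\log M_1(\theta_ju)$$

is non-positive everywhere, and $\Psi(u)=-3eu^2+o(u^2)$ as $u\to0$.

*Step 3: choosing the points.* For each $j=0,\ldots,k$, draw $Nn_j$ points, from $\nu_0$ if $j=0$ and from $\nu_1$ otherwise, all independently. For each point $X$ of group $j$, use the two pairs $(X,\pm\theta_jN^{-1/2})$. The squared multipliers add up to at least $2$. The resulting random function $L$ satisfies

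$$EL(u)=\exp\{N\Psi(uN^{-1/2})\}\le1,\qquad EL(u)\to\exp(-3eu^2)\quad(N\to\infty).$$

Since $2EZ_i=1+M_i-E(Z_i-1)^2$, (14) also gives $EL(u)^{1/2}\to\exp(-3eu^2/2)$. By the Cauchy–Schwarz inequality,

$$E|L(u)-1|\le2\big[E\{L(u)^{1/2}-1\}^2\big]^{1/2}\to2\{1-\exp(-3eu^2/2)\}.$$

The left side is at most $2$. By dominated convergence, the expected value of the integral in (13) is below $\zeta$ for small $e$ and large $N$. Some realization of the points therefore satisfies (13). □

### Proof of Lemma 2

We may assume that $\delta<1$. Let $f_N$ be the perturbed density, and let $\psi_0$ and $\mathcal I_0$ belong to $f_0$. By (2), $h(\xi+x\mid A)\propto\exp\Lambda_N(x)$, where

$$\Lambda_N(x)=\sum_{i=1}^N\{\log f_N(\varepsilon_i+xN^{-1/2})-\log f_N(\varepsilon_i)\}.$$

Put $Y=(Y_0,Y_1,Y_2)=N^{-1/2}\sum_i(\psi_0(\varepsilon_i),\cos\omega\varepsilon_i,\sin\omega\varepsilon_i)$. The density $f_0$ is a Schwartz function, and uniformly in $x$,

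$$f_N(x)=f_0(x)\{1+\alpha\cos(\omega x)/\omega+O(\omega^{-2})\}.$$

So the mean of $Y$ tends to $(0,\alpha/(2\theta),0)$, and its covariance tends to $\operatorname{diag}(\mathcal I_0,1/2,1/2)$. By Lyapunov's theorem, $Y$ has a non-degenerate normal limit.

The functions $\psi_0'$ and $\psi_0''$ are bounded, and $N^{-1}\sum_i\psi_0'(\varepsilon_i)\to\mathcal I_0$ in probability. Taylor's theorem and the addition formula for the cosine show that $\Lambda_N-\Lambda^Y\to0$ in probability, uniformly on compact sets, where

$$\Lambda^Y(x)=-Y_0x-\frac{\mathcal I_0x^2}2+\frac\alpha\theta\{Y_1(\cos\theta x-1)-Y_2\sin\theta x\}.$$

Let $h^Y$ be the density proportional to $\exp\Lambda^Y$. It depends continuously on $Y$ in $L^1$. At the point $Y^*=(0,-\mathcal I_0/(\alpha\theta),0)$,

$$\Lambda^{Y^*}(x)=-\mathcal I_0\theta^{-2}\{(\theta x)^2/2+\cos\theta x-1\}.$$

As $\theta\to0$, we have $\Lambda^{Y^*}(\theta^{-1/2}v)\to-\mathcal I_0v^4/24$. For $\theta\le1$, this function of $v$ is bounded above by a fixed negative multiple of $\min(v^4,v^2)$. The rescaled densities therefore converge in $L^1$, and so $D(h^{Y^*},1/\delta)\to0$.

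Fix a small $\theta$, and a ball $B$ around $Y^*$ on which $D(h^Y,1/\delta)\le\delta/2$. Define $p>0$ by $\mathrm{pr}(Y\in B)\to2p$.

It remains to control the tails. If $\xi'$ is a conditionally independent copy of $\xi$ given $A$, then

$$\mathrm{pr}(|\xi'-\xi|>M)\le2\operatorname{var}(\varepsilon_1)/M^2\le C/M^2.$$

By Markov's inequality we can choose $M$, independently of $N$, with two properties. First, with probability at least $1-p/2$, the density $h(\xi+\cdot\mid A)$ has mass at most $\delta/20$ outside $[-M,M]$. Second, the same bound holds for every $h^Y$ with $Y\in B$.

Combine this with the uniform convergence on $[-M,M]$. For large $N$, with probability at least $p$, we have $Y\in B$ and the two densities are within $\delta/4$ in total variation. On that event, $D\{h(\cdot\mid A),1/\delta\}\le\delta$. □

### Proofs of Lemmas 3 and 4

We use two standard facts of the kind found in Lai & Wei (1982). Let $|z_t|\le\alpha$. First, for any set $T$ of $k$ indices,

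$$\sum_{t\in T}d_t\le q\log(1+\alpha^2k).\tag{15}$$

Indeed, deleting the rows outside $T$ can only increase the remaining $d_t$, and then $d_t\le\log(\det V_t/\det V_{t-1})$ telescopes.

Second, if $R_t=R_{t-1}+z_t^{\mathrm T}\rho_t$ and $\Phi_t=R_t^{\mathrm T}V_t^{-1}R_t$, then $V_t\ge V_{t-1}$ gives

$$\Phi_t\le \Phi_{t-1}+2\rho_tz_tV_t^{-1}R_{t-1}+d_t\rho_t^2,\qquad(z_tV_t^{-1}R_{t-1})^2\le d_t\Phi_{t-1}.\tag{16}$$

*Proof of Lemma 3.* Each index $t>2^\ell$ of level $\ell$ multiplies $\det U_{\ell,\cdot}$ by more than $1+2^{-\ell}$. If $k$ indices have level $\ell$ up to some time, then

$$(k-2^\ell)2^{-\ell-1}\le q\log(1+\alpha^2k),$$

so $k\le C\ell2^\ell$. The bound on $\sum_{t:\ell_t\le L}d_t$ now follows from (15).

If $\ell_t=\ell$, then $z_tU_{\ell-1,t-1}^{-1}z_t^{\mathrm T}\le C2^{-\ell}$. This follows from the minimality of $\ell_t$ when $\ell\ge2$, and from boundedness when $\ell=1$. Since $V_t\ge U_{\ell-1,t-1}$, the bound on $d_t$ follows. The Cauchy–Schwarz inequality gives the bound on $\Delta_t^2$, with

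$$W_\ell=\sup_tR_t^{\mathrm T}U_{\ell-1,t}^{-1}R_t,\qquad R_t=-\beta+\sum_{s\le t,\ \ell_s=\ell-1}z_s^{\mathrm T}\varepsilon_s .$$

Apply (15) and (16) to the design in which all rows not of level $\ell-1$ are replaced by zero. Its quantities $d'_t$ have sum at most $C\ell$. We obtain

$$W_\ell\le|\beta|^2+\sum_td_t'\varepsilon_t^2+\sup_t|N_t|,$$

where $N_t$ is a martingale whose predictable quadratic variation is at most $C\ell W_\ell$. Also $(\sum_td_t'\varepsilon_t^2)^2\le C\ell\sum_td'_t\varepsilon_t^4$. On any finite horizon, Doob's inequality therefore gives $EW_\ell^2\le C\ell^2+C\ell\,EW_\ell$, and hence $EW_\ell^2\le C\ell^2$. Monotone convergence removes the horizon. □

*Proof of Lemma 4.* Put $\mu_t=E(\rho_t\mid\mathcal G_{t-1})$, and let $Z$ be the matrix with rows $z_1,\ldots,z_t$. The eigenvalues of $ZV_t^{-1}Z^{\mathrm T}$ are at most one. So the quadratic form of $\sum_{s\le t}z_s^{\mathrm T}\mu_s$ in $V_t^{-1}$ is at most $\sum_s\mu_s^2$, and this part of the process is controlled.

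For the remaining part, apply (16) with $\rho_t-\mu_t$ in place of $\rho_t$. The cross terms are integrable martingale differences, so optional stopping gives $E\Phi_\tau\le E|R_0|^2+E\sum_td_t\rho_t^2$. A sum of two controlled processes is controlled. □
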